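\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[2]{\left\lVert #1\right\rVert_{#2}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Wl}{W_1^{\mathrm{line}}}

\title[Approximate Uniformity in the $2$-by-$n$ Model]
{Approximate Uniformity in the $2$-by-$n$ Convolution Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For even $n\ge2$, the sum of a Bernoulli variable and an independent variable on $\set{0,\dots,n-1}$ cannot be uniform on $\set{0,\dots,n}$. Metya and Mukherjee determined how close it can come in Euclidean distance, forward Kullback--Leibler divergence, Manhattan distance and line-metric Wasserstein-one distance. We give a short, self-contained proof of their four formulas and of their description of the minimizers. The hard case is the divergence. There we replace the analysis of an optimized partition function by one explicit vector of weights, which is controlled by Bernoulli's inequality and a geometric sum.
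\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A problem of Kelly \cite{Kel50} asks if a pair of dice can be loaded so that all totals are equally likely. It cannot, and one is led to ask how nearly fair a total can be. This note concerns the total of a coin and a die with $n$ faces.

Write $\Delta_n$ for the set of probability vectors indexed by $\set{0,\dots,n}$ and $*$ for convolution. The possible laws of the total form the model
\[
\cM_{2,n}=\set{\bm p*\bm q : \bm p\in\Delta_1,\ \bm q\in\Delta_{n-1}}\subseteq\Delta_n .
\]
We compare $\bm r\in\cM_{2,n}$ with the uniform law $\bm u\in\Delta_n$ in the $\ell_1$ and $\ell_2$ norms, and through
\[
\KL(\bm r\|\bm u)=\log(n+1)-H(\bm r),\qquad
\Wl(\bm r,\bm u)=\sum_{k=0}^{n-1}\abs{\sum_{i=0}^k(r_i-u_i)} .
\]
Here $H(\bm r)=-\sum_i r_i\log r_i$, with natural logarithms and $0\log0=0$. The second expression is the usual formula for the Wasserstein-one distance on the line \cite{Val74}. Our aim is a simpler proof of the following result.

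\begin{theorem}[{Metya and Mukherjee \cite[Theorem 1.1 and Section 3]{MM26}}]\label{thm:main}
Let $n\ge2$ be even. Denote by $\tau_n$ the only solution in $(0,1)$ of
\begin{equation}\label{eq:tau}
(n+1)\tau^n+(n-1)\tau^{n+1}=2,
\end{equation}
and put $\delta_n=\tau_n^n/(1+\tau_n)$. Then
\begin{align*}
\min_{\bm r\in\cM_{2,n}}\norm{\bm r-\bm u}{2}^2&=\frac1{n(n+1)(n+2)},&
\min_{\bm r\in\cM_{2,n}}\KL(\bm r\|\bm u)&=\log\frac{n+1}{\sqrt{n(n+2)}},\\
\min_{\bm r\in\cM_{2,n}}\norm{\bm r-\bm u}{1}&=\delta_n,&
\min_{\bm r\in\cM_{2,n}}\Wl(\bm r,\bm u)&=\delta_n/2 .
\end{align*}
The problems in the first row share a unique minimizing pair $(\bm p,\bm q)$. Those in the second row share exactly two minimizing pairs, each the reversal of the other.
\end{theorem}

The theorem is the union of Theorems~\ref{thm:l2}, \ref{thm:kl} and~\ref{thm:l1} below, which also name the minimizers.

Its difficult part is the bound $H(\bm r)\le\log\sqrt{n(n+2)}$ for a law that satisfies $\sum_i r_i(-\rho)^i=0$ with $\rho\in(0,1]$. The proof in \cite{MM26}, the only earlier one we know of, shows that
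\[
\rho\longmapsto\min_{\lambda\in\R}\sum_{i=0}^n e^{\lambda(-\rho)^i}
\]
is increasing. This means differentiating at an implicitly defined minimizer, locating that minimizer, and finding the sign of a polynomial in two variables. The argument takes eight auxiliary statements \cite[B.2--B.5 and C.7--C.10]{MM26}.

We avoid the minimization over $\lambda$ by normalizing the even and the odd coordinates separately, so that each class has mass $1/2$. If $\bm r$ puts more mass on the odd integers, the choice $\lambda=0$ then gives the bound at once. If it puts more on the even integers, one other explicit choice does. The two estimates needed for that choice are in Lemma~\ref{lem:weights}, which takes the place of the eight statements. We also treat $\ell_1$ and $\Wl$ together, by one chain of inequalities and without linear programming duality.

The monotonicity above is neither used nor reproved. The results of \cite{MM26} on two dice of equal size and on channel capacity are separate from Theorem~\ref{thm:main} and are not discussed here.

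\subsection{Related work}

Dice with an exactly uniform total were characterized by Gasarch and Kruskal \cite{GK99} and constructed in general by Morrison \cite{Mor18}. For two dice of the same size, the Euclidean projection was found by Asgarli, Hartglass, Ostrov and Walden \cite[Theorem 1]{AHOW24}, and the maximum entropy by Kova\v{c}evi\'c \cite[Theorem 2.1]{Kov21}. Splitting the entropy of a sum over residue classes is a known device; see \cite{Kov21} and, for parity, \cite[Theorem 7]{Kov26}. We combine it with an exponential tilt inside each class.

Several ingredients come from \cite{MM26}, although no result of that paper is assumed. The root constraint, the exponential family attached to it and the minimizers are theirs. So are the reduction to a fair coin for $\ell_2$ \cite[Lemma C.1]{MM26}, and the test vector $((-\rho)^i)_i$ and function $\phi$ of Section~\ref{sec:polyhedral} \cite[Section 3.2]{MM26}. The two groupings of terms in Lemma~\ref{lem:weights} appear, applied to different sums, in the proofs of \cite[Lemma B.3 and Theorem B.4]{MM26}, and our parameter resembles the cutoff $\Lambda$ used there. What is new is the comparison \eqref{eq:split}, together with weights that make it sufficient.

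\section{Roots and reconstruction in \texorpdfstring{$\cM_{2,n}$}{M(2,n)}}

From now on $n\ge2$ is even. For a vector $\bm v=(v_0,v_1,\dots)$ of finite length, put
\[
G_{\bm v}(x)=\sum_i v_ix^i,\qquad
S_0(\bm v)=\sum_{i\text{ even}}v_i,\qquad
S_1(\bm v)=\sum_{i\text{ odd}}v_i .
\]

\subsection{The root of the coin}\label{sec:root}

Let $\bm r=\bm p*\bm q$ with $\bm p=(a,1-a)$. With the convention $q_{-1}=q_n=0$, this says that $r_i=aq_i+(1-a)q_{i-1}$ for $0\le i\le n$. Equivalently $G_{\bm r}=G_{\bm p}G_{\bm q}$, so $\bm r$ and $\bm p$ determine $\bm q$.

Reversing the coordinates of both factors reverses $\bm r$, which changes none of the four discrepancies. We may therefore assume $a\le1/2$. Then $\rho=a/(1-a)$ lies in $[0,1]$ and $G_{\bm p}(-\rho)=0$. Hence, with $0^0=1$,
\begin{equation}\label{eq:root}
\sum_{i=0}^n r_i(-\rho)^i=0 .
\end{equation}
In contrast, because $n$ is even, the uniform law has
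\begin{equation}\label{eq:uniform}
G_{\bm u}(-\rho)=\frac{1+\rho^{n+1}}{(n+1)(1+\rho)} .
\end{equation}

\subsection{Two members of the model}

The left side of \eqref{eq:tau} increases strictly from $0$ to $2n$ on $[0,1]$, so $\tau=\tau_n$ is well defined. Its equation can be rewritten as
\begin{equation}\label{eq:tau2}
2(1+\tau^{n+1})=(n+1)\tau^n(1+\tau).
\end{equation}
The projections will turn out to be
\[
\bm r^*=\left(\frac1{n+2},\frac1n,\frac1{n+2},\dots,\frac1n,\frac1{n+2}\right),
\qquad
\bm r^\circ=\bm u+\frac{\delta_n}2(-1,1,0,\dots,0),
\]
and the reversal of $\bm r^\circ$.

\begin{proposition}\label{prop:members}
Both $\bm r^*$ and $\bm r^\circ$ lie in $\cM_{2,n}$. Explicitly, $\bm r^*=\bm p^**\bm q^*$ and $\bm r^\circ=\bm p^\circ*\bm q^\circ$, where
\begin{align*}
\bm p^*&=\frac{(1,1)}2,&
\bm q^*&=\frac2{n(n+2)}\,(n,2,n-2,4,\dots,2,n),\\
\bm p^\circ&=\frac{(\tau,1)}{1+\tau},&
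q^\circ_0&=\frac{2+\tau-\tau^n}{(n+1)(1+\tau)},\qquad
q^\circ_j=\frac{1-(-\tau)^{n-j}}{n+1}\quad(1\le j\le n-1).
\end{align*}
\end{proposition}

\begin{proof}
Adjacent entries of $(0,n,2,n-2,4,\dots,2,n,0)$ add up alternately to $n$ and $n+2$. This gives $\bm p^**\bm q^*=\bm r^*$. The positive vector $\bm q^*$ has total mass one because $\bm r^*$ does.

By \eqref{eq:uniform} and \eqref{eq:tau2}, $G_{\bm r^\circ}(-\tau)=G_{\bm u}(-\tau)-\tau^n/2=0$. Thus $G_{\bm r^\circ}=G_{\bm p^\circ}G_{\bm q}$ for a real vector $\bm q=(q_0,\dots,q_{n-1})$ with sum one. The coefficients of $x^n,\dots,x^2$ give $q_{i-1}+\tau q_i=(1+\tau)/(n+1)$ for $2\le i\le n$. Starting from $q_n=0$, we get $q_j=q_j^\circ$ for $1\le j\le n-1$. The total mass then gives $q_0=q_0^\circ$. All these entries are positive.
\end{proof}

\section{The four projections in the \texorpdfstring{$2$-by-$n$}{2-by-n} model}

In the proofs of the three theorems of this section, $\bm r=(a,1-a)*\bm q$ is an arbitrary member of $\cM_{2,n}$, with $a\le 1/2$ and $\rho$ as in Section~\ref{sec:root}.

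\subsection{\texorpdfstring{$\ell_2$ and forward $\KL$}{l2 and forward KL}}

The law $\bm r^*$ gives mass $1/2$ to each parity class and is constant on each class. These two properties make it optimal in both smooth problems.

\begin{theorem}\label{thm:l2}
For even $n\ge2$, the minimum of $\norm{\bm p*\bm q-\bm u}{2}^2$ over $\Delta_1\times\Delta_{n-1}$ is $1/[n(n+1)(n+2)]$. It is attained only at $(\bm p^*,\bm q^*)$.
\end{theorem}

\begin{proof}
For $0\le i\le n$ put $s_i=(q_i+q_{i-1})/2$ and $g_i=q_i-q_{i-1}$, so that $\bm r=\bm s+(a-\frac12)\bm g$. The vector $\bm g$ is nonzero, and it is orthogonal to $\bm s$ because $\sum_i(q_i^2-q_{i-1}^2)=0$. Also $S_0(\bm s)=S_1(\bm s)=1/2$. Applying Cauchy--Schwarz to the $n/2+1$ even and the $n/2$ odd coordinates gives
\[
\norm{\bm r}{2}^2\ge\norm{\bm s}{2}^2\ge\frac1{2(n+2)}+\frac1{2n}=\frac{n+1}{n(n+2)} .
\]
Both steps are equalities exactly when $a=1/2$ and $\bm s=\bm r^*$. The claim follows from $\norm{\bm r-\bm u}{2}^2=\norm{\bm r}{2}^2-1/(n+1)$ and Proposition~\ref{prop:members}.
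\end{proof}

For the divergence we need the following bound, which is the statement of \cite[Lemma 3.2]{MM26}.

\begin{lemma}\label{lem:entropy}
Let $n\ge2$ be even, and let $\bm r\in\Delta_n$ satisfy $G_{\bm r}(-\rho)=0$ for some $\rho>0$. Then $H(\bm r)\le\log\sqrt{n(n+2)}$, with equality if and only if $\rho=1$ and $\bm r=\bm r^*$.
\end{lemma}

The new proof is given in full in Appendix~\ref{sec:entropy}. It compares $\bm r$ with one of two explicit laws, according to the sign of $G_{\bm r}(-1)$.

\begin{theorem}\label{thm:kl}
For even $n\ge2$, the minimum of $\KL(\bm p*\bm q\|\bm u)$ over $\Delta_1\times\Delta_{n-1}$ is $\log\bigl((n+1)/\sqrt{n(n+2)}\bigr)$. It is attained only at $(\bm p^*,\bm q^*)$.
\end{theorem}

\begin{proof}
We must maximize $H(\bm r)$. If $\rho=0$, then $r_0=0$ and $H(\bm r)\le\log n<\log\sqrt{n(n+2)}$. If $\rho>0$, then \eqref{eq:root} and Lemma~\ref{lem:entropy} give $H(\bm r)\le\log\sqrt{n(n+2)}$, with equality exactly when $a=1/2$ and $\bm r=\bm r^*$. By Proposition~\ref{prop:members}, this is the pair $(\bm p^*,\bm q^*)$.
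\end{proof}

\subsection{\texorpdfstring{$\ell_1$ and line-metric $W_1$}{l1 and line-metric W1}}\label{sec:polyhedral}

To pass from \eqref{eq:uniform} to \eqref{eq:root}, some mass has to move. The most effective move is from $0$ to $1$, where $(-\rho)^i$ is respectively largest and smallest. These sites are adjacent, which explains why the two polyhedral problems have the same solutions.

\begin{theorem}\label{thm:l1}
For even $n\ge2$, the minima of $\norm{\bm p*\bm q-\bm u}{1}$ and $\Wl(\bm p*\bm q,\bm u)$ over $\Delta_1\times\Delta_{n-1}$ are $\delta_n$ and $\delta_n/2$ respectively. Each is attained exactly at $(\bm p^\circ,\bm q^\circ)$ and at the pair obtained by reversing both factors.
\end{theorem}

\begin{proof}
Put $m=\frac12\norm{\bm r-\bm u}{1}$ and $\phi(t)=(1+t^{n+1})/[(n+1)(1+t)^2]$. We claim that
\begin{equation}\label{eq:chain}
\Wl(\bm r,\bm u)\ \ge\ m\ \ge\ \phi(\rho)\ \ge\ \phi(\tau_n)=\delta_n/2 .
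\end{equation}
For the first inequality, let $F_k=\sum_{i\le k}(r_i-u_i)$. Since $F_{-1}=F_n=0$, we have $2m=\sum_{i=0}^n\abs{F_i-F_{i-1}}\le2\sum_{k=0}^{n-1}\abs{F_k}$.

For the second, the positive and negative parts of $\bm u-\bm r$ each have mass $m$, and $-\rho\le(-\rho)^i\le1$. So \eqref{eq:root} and \eqref{eq:uniform} give
\begin{equation}\label{eq:move}
(1+\rho)\phi(\rho)=\sum_{i=0}^n(u_i-r_i)(-\rho)^i\le m+\rho m .
\end{equation}

For the third, $(n+1)(1+t)^3\phi'(t)=(n+1)t^n+(n-1)t^{n+1}-2$ is negative on $[0,\tau_n)$ and positive on $(\tau_n,1]$. Hence $\tau_n$ is the only minimizer of $\phi$ on $[0,1]$. The value $\phi(\tau_n)=\delta_n/2$ comes from \eqref{eq:tau2}.

The law $\bm r^\circ$ and its reversal have $\Wl=m=\delta_n/2$, so both bounds are attained. Conversely, a minimizer of either problem has $m=\delta_n/2$ by \eqref{eq:chain}. Then $\rho=\tau_n\in(0,1)$, and \eqref{eq:move} is an equality. For such $\rho$, the number $(-\rho)^i$ equals $1$ only at $i=0$ and equals $-\rho$ only at $i=1$. Therefore $\bm u-\bm r=m(1,-1,0,\dots,0)$. We conclude that $\bm r=\bm r^\circ$ and $\bm p=\bm p^\circ$, and so $\bm q=\bm q^\circ$. Dropping the assumption $a\le1/2$ adds the reversed pair, which is different because $\tau_n\ne1$.
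\end{proof}

\appendix

\section{The entropy bound at a negative root}\label{sec:entropy}

The constant vector $\bm 1\in\R^{n+1}$ has $S_0(\bm 1)>S_1(\bm 1)$ and $4S_0(\bm 1)S_1(\bm 1)=n(n+2)$. We first tilt it so that the odd sum becomes the larger one while the product goes down.

\begin{lemma}[Explicit weights]\label{lem:weights}
Let $n\ge2$ be even and $0<\rho<1$, and define
\[
w_i=\rho^{(-\rho)^i/(1-\rho^n)},\qquad 0\le i\le n .
\]
Then $S_0(\bm w)<S_1(\bm w)$ and $4S_0(\bm w)S_1(\bm w)<n(n+2)$.
\end{lemma}

\begin{proof}
Write $w_i=e^{-c(-\rho)^i}$ with $c=\log(1/\rho)/(1-\rho^n)>0$. For $y\ge0$ we have $e^y\ge1+y+y^2/2$ and $e^{-\rho y}\le1-\rho y+y^2/2$, so $e^y-e^{-\rho y}\ge(1+\rho)y$. Taking $y=c\rho^j$ gives $w_j-w_{j+1}\ge c(\rho^j+\rho^{j+1})$ for odd $j$. Summing over $j=1,3,\dots,n-1$,
\[
S_1(\bm w)-S_0(\bm w)+w_0\ \ge\ c(\rho+\dots+\rho^n)
=\rho\,\frac{\log(1/\rho)}{1-\rho}\ >\ \rho\ >\ w_0 .
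\]
This is the first claim.

The product $S_0(\bm w)S_1(\bm w)$ is the sum of $w_iw_j$ over the $n(n+2)/4$ pairs $0\le i<j\le n$ of opposite parity. Since $n$ is even, the shift $(i,j)\mapsto(i+1,j+1)$ is a bijection from the pairs with $i$ even onto the pairs with $i$ odd. Fix a pair with $i$ even and put $s=(\rho^i-\rho^j)/(1-\rho^n)$, which lies in $(0,1)$. Bernoulli's inequality states that $x^\theta<1+\theta(x-1)$ for $0<\theta<1$ and positive $x\ne1$. Using it twice,
\[
w_iw_j+w_{i+1}w_{j+1}=\rho^s+(1/\rho)^{\rho s}
<\bigl(1-s(1-\rho)\bigr)+\bigl(1+s(1-\rho)\bigr)=2 .
\]
So the $n(n+2)/4$ terms have average less than one, which is the second claim.
\end{proof}

\subsection{From the weights to the entropy}

Recall Gibbs' inequality \cite[Theorem 2.6.3]{CT06}: if $\bm r,\bm\pi\in\Delta_n$ and $\bm\pi$ has positive entries, then $H(\bm r)\le-\sum_ir_i\log\pi_i$, with equality if and only if $\bm r=\bm\pi$.

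\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Reversing $\bm r$ preserves its entropy and replaces $\rho$ by $1/\rho$, so we may assume $\rho\le1$.

Let $\bm v\in\R^{n+1}$ be any positive vector with $\sum_ir_i\log v_i=0$. Define $\bm\pi\in\Delta_n$ by $\pi_i=v_i/(2S_0(\bm v))$ for even $i$ and $\pi_i=v_i/(2S_1(\bm v))$ for odd $i$. Put $\varepsilon=G_{\bm r}(-1)$, so that $S_0(\bm r)=(1+\varepsilon)/2$ and $S_1(\bm r)=(1-\varepsilon)/2$. Gibbs' inequality becomes
\begin{equation}\label{eq:split}
H(\bm r)\le\frac12\log\bigl(4S_0(\bm v)S_1(\bm v)\bigr)
+\frac\varepsilon2\log\frac{S_0(\bm v)}{S_1(\bm v)} .
\end{equation}

If $\rho=1$, then $\varepsilon=0$. Take $\bm v=\bm 1$, for which $\bm\pi=\bm r^*$. Then \eqref{eq:split} reads $H(\bm r)\le\log\sqrt{n(n+2)}$, with equality exactly when $\bm r=\bm r^*$.

If $\rho<1$ and $\varepsilon<0$, take $\bm v=\bm 1$ again. The last term of \eqref{eq:split} is now negative, so $H(\bm r)<\log\sqrt{n(n+2)}$.

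If $\rho<1$ and $\varepsilon\ge0$, take $\bm v=\bm w$. This is allowed because $\sum_ir_i\log w_i$ is a multiple of $G_{\bm r}(-\rho)=0$. By Lemma~\ref{lem:weights}, the first term on the right of \eqref{eq:split} is less than $\log\sqrt{n(n+2)}$ and the second is at most zero. The inequality is again strict.
\end{proof}

\end{document}
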